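# Exponential lower bounds for identification of genetic networks with few gene overexpressions under a boolean model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akutsu, Kuhara, Maruyama and Miyano showed that a boolean genetic network with $n$ genes and indegree at most $D$ can be identified by $O(n^{2D})$ experiments, each combining gene disruptions and gene overexpressions. We determine how many simultaneous overexpressions a polynomial bound needs. We work in their model, which allows cycles and permits arbitrary observations on genes whose states are not forced. With $D$ overexpressions per experiment, their bound still holds. With $D-1$ overexpressions ($D\ge2$) and any number of disruptions, $2^{\Omega(n)}$ experiments are necessary, even for networks that such experiments determine uniquely. With at most $p<D$ overexpressions and $q\ge 1$ disruptions, for constants $p$ and $q$, predicting the outcomes of the allowed experiments takes $\Theta(n^{p+q})$ experiments, so exhaustive search is optimal. If genes have three or more levels and can be set only to the extreme ones, prediction is exponential already at indegree 2.

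*Keywords:* Genetic network; Boolean network; Gene overexpression; Query complexity

## 1. Introduction

Disrupting a gene and overexpressing a gene are different laboratory operations. A method that removes many genes at once need not be able to induce many genes at once, and a knockout screen induces none. It is therefore natural to count the two operations separately.

Akutsu et al. [1] counted them together. They proved that exponentially many experiments are required for unrestricted networks, but that $O(n^{2D})$ suffice for indegree at most $D$, even with cycles [1, Theorems 2 and 5]. Their strategy overexpresses up to $2D$ genes at a time. They also remarked that it extends to genes with several expression levels, provided that a gene can be set to any level [1, Section 7].

This paper shows how far these requirements can be weakened. The number of simultaneous overexpressions can be halved to $D$. It is easy to see that with $D-1$ some networks become indistinguishable, but one might expect the others to remain identifiable by polynomially many experiments. Our main result, Theorem 7, refutes this. We construct networks that are distinguishable from *every* other network of indegree at most $D$, and whose identification nevertheless takes $2^{\Omega(n)}$ experiments. We also show that the proviso on multiple levels cannot be dropped.

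The earlier lower bound for bounded indegree is $\Omega(n^D)$, for experiments of constant cost [1]; see also [5] for acyclic networks. Angluin et al. [2] proved an exponential query bound for learning circuits by injecting values, but there only one output is observed and the fan-in is unbounded. Their negative result for bounded fan-in is NP-hardness. The large-alphabet version [3] allows arbitrary values to be injected. Mokhtarian et al. [6] bounded the size and number of experiments for cyclic causal models in terms of the largest strongly connected component. We know of no earlier superpolynomial bound on the number of experiments when the indegree is bounded and all genes are observed. Our constructions use the combination-lock idea of Moore [7], which also underlies [1, Proposition 1].

A small example shows the mechanism. Let $x$ be constantly expressed, and consider the rules
$$\neg x\vee\neg b\to a,\qquad a\to b .$$
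Suppose that only disruptions are available. If $x$ or $b$ is disrupted, then $a$ is expressed. If $a$ is disrupted, then $b$ is not expressed. If nothing is disrupted, the pair $(a,b)$ oscillates and may be caught in the state $(1,1)$. Thus all observations may agree with the hypothesis that $a$ is constant. Yet only the disruption of $x$ *forces* both $a$ and $b$ to be expressed. Many such hidden conditions can be joined into one lock whose parts cannot be tested separately.

Table 1 lists the results. The tasks are defined in Section 2.

**Table 1.** Numbers of experiments for fixed $D\ge2$, with at most $p$ overexpressions and $q$ disruptions per experiment.

| Constraints | Task | Number of experiments |
|---|---|---|
| $p\ge D$, $q\ge D+1$ | Identification of all networks | $O(n^{2D})$ |
| $p=D-1$, $q=\infty$ | Identification of identifiable networks | $2^{\Theta(n)}$ |
| $p=D-1$, constant $q\ge2D$ | Identification of identifiable networks | $\Omega(n^{q-1})$ |
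| $p<D$, constant $q\ge1$ | Consistency, prediction | $\Theta(n^{p+q})$ |
| $p<D$, $q=\infty$ | Consistency, prediction | $2^{\Theta(n)}$ |
| $p\le D-2$, $q=\infty$ | Consistency, prediction | $\Omega(2^{(1-3/(D-p+2))n})$ |

## 2. A boolean model with restricted experiments

We use the model of [1]. A network assigns to each of its $n$ genes $v$ a boolean rule $f_v$, which is a function of genes other than $v$. The *inputs* of $v$ are the genes on which $f_v$ depends. A gene without inputs has the constant rule 0 or 1. Every gene has at most $D$ inputs, and $D$ is a constant.

An experiment holds some genes at 1 (overexpression) and some at 0 (disruption). These genes are *perturbed*, and their number is the *cost*. A *$(p,q)$-experiment* has at most $p$ overexpressions and at most $q$ disruptions, where $q=\infty$ is permitted.

*Invariant* genes and their values are defined inductively. A perturbed gene is invariant with its imposed value. An unperturbed gene is invariant if its rule becomes constant after substituting the values of genes already known to be invariant. A *global state* is an assignment to all genes that respects the perturbations. It is an *observed state* if it gives every invariant gene its value. An experiment may return any observed state.

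An experiment *separates* two networks if some gene is invariant in both, with different values. Given a set of allowed experiments, a network is *identifiable* if it is separated from each other network of indegree at most $D$ by some allowed experiment. We consider three tasks for an unknown network $G$.

- *Identification:* output $G$.
- *Prediction:* output a table containing, for every allowed experiment, an observed state of $G$.
- *Consistency* (cf. [1, Section 6.1]): given $G_0$, decide whether $G=G_0$, under the promise that otherwise some allowed experiment separates them.

Making all allowed experiments solves prediction and identifies every identifiable network. Prediction solves consistency, because under the promise the table is valid for $G_0$ exactly when $G=G_0$. All our lower bounds hold for adaptive randomized strategies that succeed with probability at least $2/3$.

The misleading observations in our proofs will be states that the network really visits. To *update* an unperturbed gene is to replace its state by the current value of its rule. Updating a perturbed gene does nothing. A global state is *stable* if no update changes it. An *attractor* is a minimal nonempty set of global states closed under updates. The definition of invariance implies that every stable state is an observed state, and that the set of observed states is closed under updates.

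We use families $(G_k)_{k\in K}$ of distinct networks, indexed by *keys*, with the following form. Certain genes are called *guards*. Replacing their rules by the constant 1 turns every $G_k$ into the same network $G_0$, in which all genes are invariant under every experiment. An experiment is *silent for $k$* if, from every global state, some sequence of updates in $G_k$ brings all unperturbed guards to 1.

**Proposition 1.** *Suppose that $|K|\ge3$ and that each allowed experiment is silent for all but a fraction $\varepsilon$ of the keys. Then at least $1/(3\varepsilon)$ experiments are necessary to tell $G_0$ from the networks $G_k$. The same number is necessary to identify the networks $G_k$.*

**Proof.** Let $\psi_e$ be the unique observed state of $G_0$ under $e$, and suppose that $e$ is silent for $k$. Starting from any global state of $G_k$, bring the unperturbed guards to 1. Then update the other genes in an order in which they become invariant in $G_0$. They have the same rules in both networks, so we arrive at $\psi_e$. In particular, $\psi_e$ is reachable from an observed state of $G_k$, and hence is itself one. We answer $\psi_e$ whenever $e$ is silent.

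Fix the random choices of a strategy that makes at most $t$ experiments, and consider its run on $G_0$. For all but a fraction $t\varepsilon$ of the keys, its run on $G_k$ is identical. Now average over the random choices and a uniform key. For the first task we obtain $2/3-t\varepsilon\le1/3$. For the second, the success probability is at most $t\varepsilon+1/|K|$. Both give $t\varepsilon\ge1/3$. ∎

Note that for a silent experiment, $\psi_e$ is reachable from every global state. It therefore lies in the unique attractor, and equals the stable state if there is one. The answers to other experiments play no role in the proof. Thus Theorems 3, 6 and 7 remain true if every observation must lie in an attractor and must be stable whenever a stable state exists.

## 3. Upper and lower bounds for general rules

### 3.1. Experiments that identify every network

We first sharpen [1, Theorem 5].

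**Theorem 2.** *Let $D\ge1$ and $n\ge4D+1$. All networks are identifiable by $(p,q)$-experiments if and only if $\min(p,q)\ge D$ and $\max(p,q)\ge D+1$. In that case, $O(n^{2D})$ experiments of cost at most $2D$ suffice.*

**Proof.** For sufficiency, we may take $(p,q)=(D,D+1)$ by the symmetry between 0 and 1. We claim that two different rules $f,h$, with input sets $S,T$, differ on an assignment to $S\cup T$ with at most $D$ ones and at most $D+1$ zeros.

Fix values on $S\cap T$ so that the restrictions $f',h'$ are still different, and let $m=D-|S\cap T|$. After adding dummy variables, $f'$ and $h'$ are functions of two disjoint sets of $m$ variables. It suffices to find an assignment to these $2m$ variables, with $m$ or $m-1$ ones, on which they differ.

This is immediate if both functions are constant. Otherwise, say $f'$ is not constant. Choose a maximal chain $\xi_0<\dots<\xi_m$ in $\{0,1\}^m$ on which $f'$ is not constant, and any maximal chain $\eta_0<\dots<\eta_m$. If no suitable assignment existed, we would have
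$$f'(\xi_{i-1})=h'(\eta_{m-i})=f'(\xi_i)\qquad(1\le i\le m),$$
a contradiction. This proves the claim.

Now make all $(D,D+1)$-experiments of cost at most $2D$. As in [1, Proposition 4], accept a rule $h$ for $v$ if it matches the observed value of $v$ whenever all inputs of $h$ are perturbed and $v$ is not. The true rule is accepted. By the claim, all others are rejected.

For necessity we give pairs of networks that cannot be separated; genes not mentioned are constant. If $p<D$, let a gene $c$ be the AND of $D$ constant-0 genes in one network, and constant 0 in the other. The case $q<D$ is dual.

If $p=q=D$, take $2D$ pairs with rules $x_i\to x_i'$ and $x_i'\to x_i$. Let the rule of $c$ be
$$x_1\oplus\dots\oplus x_D\quad\text{or}\quad x_{D+1}\oplus\dots\oplus x_{2D}\oplus(D\bmod 2).$$
Only an unperturbed $c$ can separate these networks. For it to be invariant in both, every pair must contain a perturbed gene. Then each pair contains exactly one, exactly $D$ of the $x_i$ have value 1, and the two rules agree. ∎

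### 3.2. A nearly exhaustive lower bound

There are $O(n^p2^n)$ experiments with at most $p$ overexpressions. For large constant $D$, the base 2 can hardly be improved.

**Theorem 3.** *If $0\le p\le D-2$, then consistency and prediction with $(p,\infty)$-experiments require $\Omega(2^{(1-3/(D-p+2))n})$ experiments.*

**Proof.** Let $h=D-p-1$ and $s=\lfloor(n-p-1)/(h+3)\rfloor$. Take constant-0 genes $y_1,\dots,y_p$, and write $Y$ for their conjunction ($Y=1$ if $p=0$). Take $s$ blocks $X_1,\dots,X_s$, each of $h$ constant-1 genes. For a key $k=(k_1,\dots,k_s)\in(\{0,1\}^h)^s$, define $G_k$ by
$$\neg(Y\wedge b_i\wedge[X_i\ne k_i])\to a_i,\qquad a_i\to b_i\qquad(1\le i\le s),$$
$$b_1\to t_1,\qquad t_{i-1}\wedge b_i\to t_i\quad(2\le i\le s),\qquad \neg(Y\wedge t_s)\to z .$$
Any remaining genes are constant. The indegree is $p+1+h=D$. The guards are the $a_i$ and $z$. Thus $G_0$ is acyclic, and all its genes are always invariant.

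Say that an experiment *matches* $k$ if it overexpresses all $y_j$ and the genes it disrupts in the blocks are exactly the zeros of $k$. An experiment matches at most one key. The matching experiment with no further perturbations forces $z=0$ in $G_k$, so it separates $G_k$ from $G_0$.

We show that an allowed experiment not matching $k$ is silent for $k$. First update all constant genes. If $Y=0$, update the guards and we are done.

If $Y=1$, all overexpressions are spent on the $y_j$, and $X_i\ne k_i$ for some $i$. If $b_i=1$, update $a_i$ and then $b_i$, which gives $b_i=0$. Update $t_i,\dots,t_s,z$ in order, so that $z=1$ unless it is perturbed. Finally, for each unperturbed $a_j$ in state 0, update $b_j$ and then $a_j$, which gives $a_j=1$.

Proposition 1 applies with $\varepsilon=2^{-hs}$, and $hs=(1-3/(h+3))n-O(1)$. ∎

## 4. Lower bounds for AND/OR networks

Theorem 3 does not cover $p=D-1$, and it does not provide identifiable networks. We now obtain both, using three locks. Opening any one of them makes the other two open to inspection.

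### 4.1. The construction

Fix $p\ge0$, $s\ge1$, $L\ge1$ and $M\ge2$. There are $pL$ constant-0 genes $y_{j,l}$ ($1\le j\le p$, $1\le l\le L$), called *switches*. The other genes form three *modules*, indexed by $r$ modulo 3. Module $r$ consists of $s$ *stages* $\sigma=(r,i)$, $1\le i\le s$.

A key *selects* one switch $y_j^*\in\{y_{j,1},\dots,y_{j,L}\}$ for each $j$, and one gene $b_\sigma^*\in\{b_{\sigma,1},\dots,b_{\sigma,M}\}$ in each stage. The genes of stage $\sigma=(r,i)$ and their rules in $G_k$ are
$$
\begin{aligned}
\neg y_1^*\vee\dots\vee\neg y_p^*\vee\neg b_\sigma^*&\to a_\sigma,\\
a_\sigma\vee z_{r+1}&\to u_\sigma,\\
u_\sigma\vee z_{r+2}&\to b_{\sigma,m}\qquad(1\le m\le M),\\
b_{\sigma,1}\vee b_{\sigma,2}&\to c_\sigma,\\
u_\sigma\wedge c_\sigma&\to d_\sigma,\\
a_\sigma\wedge d_\sigma&\to g_\sigma,\\
t_{r,i-1}\wedge g_{r,i}&\to t_{r,i}\qquad(\text{if } i\ge2).
\end{aligned}
$$
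Here $t_{r,1}$ is another name for $g_{r,1}$, and $z_r$ is another name for $t_{r,s}$.

The indegree is $\max(2,p+1)$, and there are $pL+3s(M+6)-3$ genes. To reach exactly $n$ genes, we add further genes $b_{\sigma,m}$ with $m>M$ to one stage. They have the same rule as $b_{\sigma,1}$ and are never selected.

The guards are the $a_\sigma$. We check that all genes of $G_0$ are invariant under every experiment. The switches and guards are. If $a_\sigma=0$, then $g_\sigma$ is invariant. If $a_\sigma=1$, then $u_\sigma$ is invariant, and so is $d_\sigma$: directly if $u_\sigma=0$, and through the $b_{\sigma,m}$ and $c_\sigma$ if $u_\sigma=1$. Hence every $g_\sigma$ is invariant. The $t_{r,i}$ follow, and then all remaining genes.

We say that a gene is *forced to 1* if it is invariant with value 1. Two facts about $G_k$ follow by reading the rules from top to bottom.

**(F1)** Suppose that the disrupted genes of module $r$ are exactly its selected genes. Then all its other genes are forced to 1, whatever happens outside it. Consequently, an undisrupted $b_\tau^*$ in module $r-2$ is forced to 1. So is an undisrupted $b_\tau^*$ in module $r-1$, provided that $u_\tau$ is not disrupted.

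**(F2)** Suppose that a selected switch is disrupted. Then every undisrupted guard is forced to 1. In a stage without disruptions, the genes $a,u,b,c,d,g$ are forced to 1 in this order. If the first $i$ stages of module $r$ have no disruptions, then $t_{r,1},\dots,t_{r,i}$ are forced to 1 in this order.

Neither derivation uses the rule of a switch.

Let $e_r$ be the $(p,s)$-experiment that overexpresses the selected switches and disrupts the selected genes of module $r$.

**Proposition 4.** *The experiment $e_r$ separates $G_k$ from $G_0$.*

**Proof.** For a stage $\tau$ outside module $r$, (F1) forces $b_\tau^*$ to 1. Hence $a_\tau$ is invariant with value 0 in $G_k$. Its value in $G_0$ is 1. ∎

An experiment *opens* module $r$ for a key if it overexpresses all selected switches and, in each stage $\sigma$ of module $r$, disrupts $b_\sigma^*$ but not both of $b_{\sigma,1},b_{\sigma,2}$.

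**Proposition 5.** *A $(p,\infty)$-experiment that opens no module for $k$ is silent for $k$.*

**Proof.** Start from any global state and update the switches. If a selected switch is now 0, updating the guards finishes the proof. Otherwise all $p$ overexpressions are spent on the selected switches. Every other perturbed gene is then held at 0, and the rule of $a_\sigma$ reduces to $\neg b_\sigma^*$.

In each module $r$, choose a stage $\sigma$ that violates the condition for opening. We bring $g_\sigma$ to 0 by the first applicable case below.

1. If $b_{\sigma,1}$ and $b_{\sigma,2}$ are both disrupted, update $c_\sigma,d_\sigma,g_\sigma$.
2. If $a_\sigma=0$ or $u_\sigma=0$, update $d_\sigma,g_\sigma$.
3. Otherwise $b_\sigma^*$ is unperturbed and $a_\sigma=u_\sigma=1$. Update $b_\sigma^*,a_\sigma,g_\sigma$, which become $1,0,0$.

Updating $t_{r,2},\dots,t_{r,s}$ then gives $z_r=0$. These updates change only genes of module $r$. After treating all three modules, we therefore have $z_0=z_1=z_2=0$.

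Finally, for each unperturbed guard $a_\sigma$ in state 0, update $u_\sigma,b_\sigma^*,a_\sigma$. They become $0,0,1$. ∎

### 4.2. Consistency and prediction

**Theorem 6.** *Let $D\ge2$ and $0\le p<D$. With $(p,q)$-experiments, consistency and prediction take $\Theta(n^{p+q})$ experiments for each constant $q\ge1$, and $2^{\Theta(n)}$ experiments for $q=\infty$. The lower bounds hold for networks whose nonconstant rules are ANDs and ORs of literals.*

**Proof.** The upper bounds follow by making all allowed experiments. For the lower bounds we combine Propositions 1, 4 and 5.

For constant $q$, take $s=q$ and $L=M=\Theta(n)$. An allowed experiment that opens module $r$ for a key must be exactly the experiment $e_r$ of that key. It determines $r$ and $p+q$ of the selections. Hence we may take $\varepsilon=M^{-p-q}$.

For $q=\infty$, take $L=1$, $M=2$ and $s=\lfloor(n-p+3)/24\rfloor$. To open a module, an experiment must disrupt, in each of its stages, the selected one of $b_{\sigma,1},b_{\sigma,2}$ and not the other. Hence we may take $\varepsilon=3\cdot2^{-s}$. ∎

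### 4.3. Identification

**Theorem 7.** *Let $D\ge2$. For all large $n$, there is a family of networks with $n$ genes, whose nonconstant rules are ANDs and ORs of at most $D$ literals, such that:*

1. *each member is identifiable by $(D-1,\infty)$-experiments among all networks of indegree at most $D$;*
2. *every strategy that identifies the members by such experiments needs $\Omega(2^{n/24})$ experiments.*

*For each constant $q\ge2D$, the same holds for $(D-1,q)$-experiments with the bound $\Omega(n^{q-1})$.*

**Proof.** Use the construction with $p=D-1$ and $L=1$, so that all $D-1$ switches are selected.

For $q=\infty$, take $M=2$ and $s$ as in Theorem 6, which gives $\varepsilon=3\cdot2^{-s}$. For constant $q$, take $s=q-1$ and $M=\Theta(n)$. An experiment disrupts at most $q$ genes in any stage, so it opens some module for at most a fraction $\varepsilon=3(q/M)^s$ of the keys. Propositions 1 and 5 give both lower bounds.

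It remains to prove identifiability. In both cases $q\ge\max(2D,s+1)$. Let $G=G_k$ have rules $f_v$. Let $H$, with rules $h_v$, be any network of indegree at most $D$ that no allowed experiment separates from $G$. We show that $H=G$.

For a gene $v$, let $S$ and $T$ be the input sets of $f_v$ and $h_v$. By perturbing all of $S\cup T$, we see that the two rules agree on every assignment with at most $D-1$ ones. Write the rules as multilinear polynomials over $\mathrm{GF}(2)$. The coefficients of degree less than $D$ are determined by these assignments. Moreover, a rule with at most $D$ inputs has at most one monomial of degree $D$ and none of higher degree. Thus
$$f_v=w+\alpha\,m_S,\qquad h_v=w+\beta\,m_T, \tag{1}$$
where $\deg w<D$, $m_U=\prod_{x\in U}x$ and $\alpha,\beta\in\{0,1\}$. Here $\alpha=1$ only if $|S|=D$, and $\beta=1$ only if $|T|=D$.

*Step 1: the guards, and the AND genes when $D=2$.* For these genes, $w$ is constant and $\alpha=1$. Suppose that $h_v\ne f_v$. Then either $h_v=w$, or $h_v=w+m_T$ with $|T|=D$ and $T\ne S$. In both cases there is a gene $x\notin S\cup\{v\}$ whose disruption makes $v$ invariant with value $w$ in $H$.

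It suffices to give an allowed experiment that disrupts $x$, leaves $v$ unperturbed, and forces all of $S$ to 1 in $G$. Then $v$ has value $w+1$ in $G$, a contradiction.

Let $v=a_\tau$, with $\tau$ in module $r$. Then $x$ is neither a switch nor $b_\tau^*$. If $x$ lies in module $r+2$, use $e_{r+1}$; otherwise use $e_{r+2}$. In addition, disrupt $x$. By (F1), $b_\tau^*$ is forced to 1, and the switches are overexpressed. This uses $s+1$ disruptions.

Now let $D=2$ and let $v$ be an AND gene. Disrupt $x$ and the only switch, which may coincide. Use the single overexpression as follows.

- If $v=g_\sigma$, overexpress $d_\sigma$. The other input $a_\sigma$ is forced to 1 by (F2).
- If $v=d_\sigma$, overexpress $u_\sigma$. One of $b_{\sigma,1},b_{\sigma,2}$ differs from $x$, so $c_\sigma$ is forced to 1.
- If $v=t_{r,i}$ with $i\ge2$, overexpress $g_{r,i}$ when $x$ lies in stage $(r,i)$, and $t_{r,i-1}$ otherwise. The other input is forced to 1 by (F2).

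*Step 2: the other genes of the modules.* Order the genes of the modules by type as $a,u,b,c,d,g$, followed by the $t_{r,i}$ ($i\ge2$) in increasing order of $i$. Suppose that $v$ is the first gene with $h_v\ne f_v$. By Step 1, it is not a guard, and it is an OR gene if $D=2$. It has exactly two inputs. Neither is a switch, and at least one of them, say $x$, precedes $v$.

We claim that
$$S\subseteq T,\qquad |T|=D,\qquad h_v=f_v+m_T. \tag{2}$$
If $D\ge3$, then $w=f_v$ in (1), so $\beta=1$, and both inputs of $f_v$ occur in $h_v$. If $D=2$, then $f_v=x+x'+xx'$ and $w=x+x'$. Hence $T=S$, and $h_v\neq f_v$ gives $h_v=w$. This proves (2).

The set $T$ contains at most $D-2$ switches, so some switch lies outside it. Disrupt that switch and overexpress the $D-1$ genes of $T\setminus\{x\}$. All genes before $v$ have the same rules in $G$ and $H$, so the derivation in (F2) forces $x$ to 1 in both networks. By (2), the experiment separates them at $v$, a contradiction.

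*Step 3: the switches.* We now know that $H$ and $G$ agree on all genes of the modules, so (F1) and (F2) hold in $H$. Suppose that a switch $y$ has $h_y\ne0$. By (1), $h_y=m_T$ with $|T|=D$. Since $y\notin T$, at least two genes of $T$ are not switches. It suffices to force all of $T$ to 1 in $H$ without perturbing $y$, since $y$ then has value 1 in $H$ and 0 in $G$.

If a switch other than $y$ lies outside $T$, disrupt it and overexpress all of $T$ except one gene that is not a switch. By (F2), that gene is forced to 1 too.

Otherwise $T$ consists of the other $D-2$ switches and two genes $x,x'$ of the modules. If one of these two is selected, call it $x$ and choose a module containing neither $x$ nor $x'$. If neither is selected, choose the module containing $x$. Disrupt the selected genes of the chosen module, none of which lies in $T$, and overexpress $T\setminus\{x\}$. By (F1), $x$ is forced to 1.

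Both cases give a contradiction. Hence $H=G$. ∎

## 5. Multiple levels and stable observations

### 5.1. Multiple levels

Let the expression levels be $0,1,\dots,N-1$. Disruption sets a gene to 0 and overexpression sets it to $N-1$. Invariant genes and the three tasks are defined as before. We now place no separate limit on overexpressions.

**Theorem 8.** *Let $N\ge3$ and $D\ge2$. With experiments of cost at most a constant $C\ge1$, consistency and prediction take $\Theta(n^C)$ experiments. With unbounded cost, they require $\Omega(2^{(1-3/(D+2))n})$ experiments.*

**Proof.** Let $\chi(l)=1$ if $l=1$, and $\chi(l)=0$ otherwise. From a boolean network $G$, form an $N$-level network $\hat G$ by applying $\chi$ to every input of every rule. For an $N$-level experiment $e$, let $e'$ be the boolean experiment that disrupts all genes perturbed by $e$.

The map $\chi$ sends both extreme levels to 0 and fixes 0 and 1. By induction, an unperturbed gene is invariant in $\hat G$ under $e$ exactly when it is invariant in $G$ under $e'$, and its value is the same. So an observed state of $G$ under $e'$ becomes one of $\hat G$ under $e$ when the overexpressed genes are reset to $N-1$. Also, a set of disruptions that separates $G$ from $G_0$ separates $\hat G$ from $\hat G_0$.

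Thus an $N$-level strategy for consistency yields a boolean strategy that uses only disruptions, with the same costs and number of experiments. Theorems 6 and 3 with $p=0$ give the lower bounds. There are $O(n^C)$ experiments of cost at most $C$, which gives the upper bound. ∎

For indegree 2, the bound $O(n^4)$ of [1] for two levels therefore becomes $\Omega(2^{n/4})$ for three.

### 5.2. Stable observations

Our hard networks oscillate under some experiments. A standard elimination argument, in the spirit of Ideker et al. [4], shows that some instability is unavoidable.

**Proposition 9.** *Fix any set of allowed experiments, and suppose that every returned state is stable, as happens in acyclic networks. Then $O(n^{D+1})$ experiments suffice for prediction, and for identification if the network is identifiable.*

**Proof.** For each gene $v$, keep the set $R_v$ of rules with at most $D$ inputs that agree with all returned states in which $v$ was unperturbed. These sets initially contain $O(n^{D+1})$ rules in total, and the true rules are never removed.

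While some allowed experiment separates two networks in $\prod_vR_v$, make it. The returned state cannot be stable for both networks, because stable states are observed states. Hence some rule is removed.

At the end, no two remaining networks are separated. An identifiable network is then the only one left. In general, for each experiment and gene, all remaining networks in which that gene is invariant give it the same value. These values, completed arbitrarily, form a valid table. ∎

This proposition bounds only the number of experiments, not the time needed to choose them.

## 6. Concluding remarks

For $D\ge2$, the polynomial bound of [1] survives with $D$ simultaneous overexpressions. With $D-1$, no number of disruptions restores it, even on identifiable networks. Exchanging 0 and 1 gives the same boolean results with the two operations reversed.

The lower bounds treat an observation of an oscillating network as a worst-case state of its attractor. They make no claim about time series or randomly timed samples.

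For $p<D-1$, we proved exponential bounds for consistency and prediction, but did not show that the hard networks can be made identifiable among all networks of indegree at most $D$. This question remains open, as does the best base of the exponential in Theorem 7.
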